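# Online Top-k-Position Monitoring with Ties and Near-Ties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ nodes observes a stream of values from a known set of size $U$, and a coordinator with a broadcast channel has to know $k$ nodes with largest values. Suppose that values within a given tolerance may be treated as tied. We ask how much tolerance an online algorithm needs to compete with a filter-based offline algorithm of tolerance $\delta$. The adversary is oblivious, and both algorithms pay one message for each node entering or leaving their output. The answer is exactly $2\delta$. With this tolerance, a randomized algorithm is $O(\log n\cdot\log(nU))$-competitive for every $k$. This includes the exact problem with free tie-breaking, $\delta=0$. For $\delta>0$ and any tolerance below $2\delta$, every randomized algorithm has ratio $\Omega(\min\{k,n-k\}^{1/5})$, already on the values $0,\delta,2\delta$.

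## 1 Introduction

We study a coordinator connected to $n$ nodes, each of which privately observes a value that changes over time. In *Top-$k$-Position Monitoring*, introduced by Mäcker, Malatyali and Meyer auf der Heide [1], the coordinator must always know which $k$ nodes hold the largest values, using few messages. It assigns *filters* to the nodes, that is, intervals within which a value may move unreported.

Sensor readings are often equal, or so close that their order is irrelevant. Many outputs are then correct, and an algorithm that knows the future can choose one that stays correct for a long time. An online algorithm has to guess. We may compensate it by a more generous notion of a tie, and we ask: *how much more generous does this notion have to be?*

We show that there is a sharp threshold at twice the offline tolerance. At the threshold, the competitive ratio is polylogarithmic and independent of $k$. Anywhere below it, the ratio is at least polynomial in $\min\{k,n-k\}$, provided the values can form an arithmetic progression of three terms whose step is the offline tolerance. Both statements concern oblivious adversaries and charge each algorithm for every node that enters or leaves its output.

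### 1.1 Related Work

The communication model goes back to Cormode, Muthukrishnan and Yi [5], and distributed top-$k$ monitoring to Babcock and Olston [6]. Yi and Zhang [7] and Lam, Liu and Ting [8] analyze tracking problems competitively. We use their midpoint strategy as a subroutine.

For distinct values bounded by $\Delta$, the algorithm of [1] is $O((k+\log\Delta)\log n)$-competitive. Its analysis charges the offline algorithm only for filter updates, and its authors suggest looking for stronger bounds on the offline cost. The ratio is improved to $O(k\log n+\log\Delta)$ in [2]. Biermeier et al. [3] compute the top $k$ at a fixed time with $O(k+\log n)$ messages. See also Malatyali's thesis [4].

The closest work is [2], which allows a relative error $\varepsilon$. It obtains the ratio
$$O(n^2\log(\varepsilon\Delta)+n\log^2(\varepsilon\Delta)+\log\log\Delta+\log(1/\varepsilon))$$
against an offline algorithm with the same error, and $O(n+k\log n+\log\log\Delta+\log(1/\varepsilon))$ against one with error $\varepsilon/2$. Its adversary is adaptive, and a lower bound of $\Omega(n/k)$ applies in both cases. The threshold that we find is therefore not visible there.

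Our algorithm builds on the marking idea for paging by Fiat et al. [10]. Bhattacharya et al. [11] show that slack separates logarithmic from polynomial ratios when chasing packing and covering constraints, where any constant slack suffices. Our lower bound uses Gallager's codes [12], the consistency graph of Feige et al. [13], and the standard encoding of cliques by precedence and size constraints (cf. [14]).

### 1.2 Our Contribution

Let $\delta$ and $\gamma$ be the offline and online tolerances. In the model of Sect. 2 we prove the following.

- For $\gamma\ge2\delta$, there is an $O(\log n\cdot\log(nU))$-competitive algorithm (Sect. 3). For relative errors $\varepsilon$ online and $\varepsilon/2$ offline, it gives $O(\log n\cdot(\log n+\log\log\Delta+\log(1/\varepsilon)))$. For oblivious adversaries and our cost measure, this reduces the dependence on $n$ in [2] from linear to polylogarithmic and removes the dependence on $k$.
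- For $\gamma<2\delta$, the ratio is $\Omega(\min\{k,n-k\}^{1/5})$ if the values $0,\delta,2\delta$ can occur. This holds even if the online algorithm sees all values for free (Sect. 4).
- For $\gamma=\delta$, the ratio $O(\min\{k,n-k\}\log n\log U)$ is achievable, even if the offline algorithm pays only for the time steps in which it communicates (Sect. 4).

## 2 Model and Techniques

Let $1\le k<n$. At time $t$, node $z$ observes $v_z^t\in V$, where $V\subset\mathbb R$ is known and $|V|=U\ge2$. The input is fixed in advance. Nodes can store a constant number of values and integers and can flip biased coins. A message carries a constant number of values and integers of $O(\log n)$ bits. Messages between a node and the coordinator cost one, as do broadcasts. As in [1], a protocol may run between consecutive time steps, and we do not bound its length.

**Definition 2.1.** A set $O$ of $k$ nodes is *$\gamma$-valid* at time $t$ if there is a *threshold* $g$ such that $v_z^t\ge g$ for all $z\in O$ and $v_z^t\le g+\gamma$ for all $z\notin O$.

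The corresponding filters are $[g,\infty)$ and $(-\infty,g+\gamma]$. For $\gamma=0$, these are the filters of [1]. Taking logarithms of positive values and $\gamma=-\ln(1-\varepsilon)$ gives those of [2]. An algorithm of tolerance $\gamma$ must hold a $\gamma$-valid output at the end of every time step, with probability one. *Each node entering or leaving the output must be notified by a message of its own.*

Negating all values, replacing $k$ by $n-k$ and complementing the output gives an equivalent instance, which we call the *mirrored* instance.

### 2.1 Filter-Based Offline Algorithms & Competitive Analysis

An offline solution is a sequence of $\delta$-valid sets $S_t$ with thresholds $\theta_t$. We let $\mathrm{OPT}$ be the minimum of
$$\sum_{t>1}\Big(|S_t\triangle S_{t-1}|+\mathbf 1[\theta_t\ne\theta_{t-1}]\Big).$$
After initialization, this many messages suffice offline, since a threshold can be broadcast. Conversely, any filter-based algorithm has a threshold, the smallest lower filter endpoint in its output, which changes only when it communicates. It therefore sends at least $\mathrm{OPT}/2$ messages.

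An online algorithm is *$c$-competitive* if its expected number of messages is at most $c\cdot\mathrm{OPT}$ plus a term independent of the input sequence.

### 2.2 A First Approach & Paging

Breaking ties by identifiers is not competitive, even for $\delta=0$. Let $n=2$ and $k=1$, and let node 1 win ties. If node 2 always observes 1 while node 1 alternates between 0 and 1, the output changes in every step, but $\mathrm{OPT}=0$.

In fact, the problem contains paging. Suppose $V$ has two values more than $\gamma$ apart. In each step, let one node observe the larger value and all others the smaller. An output is valid exactly if it contains that node, and the offline threshold need never change. By the paging lower bounds [9, 10] and mirroring, deterministic algorithms then have ratio at least $n/2$, and randomized algorithms have ratio $\Omega(\log n)$.

### 2.3 Basic Protocols

**Lemma 2.2.** Let $P$ be a set of nodes such that every node knows whether it belongs to $P$. There are protocols with the following expected costs.

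1. **Maximum** finds a member of $P$ with largest (or smallest) key, ties broken by identifiers, with $O(\log n)$ messages.
2. **Sample** returns a uniformly random member of $P$ with $O(1)$ messages. If $P$ is empty, it sends none.
3. For fixed $\rho\in(0,1/2)$ and any $\eta\le1/n$, **Estimate** uses $O(\log(n/\eta))$ messages. With probability at least $1-\eta$, its result is *correct*, meaning that it lies in $(1\pm\rho)|P|$.

*Proof.* Part 1 is [1, Theorem 4.2]. In the protocol of [2, Lemma 3.1], members respond with doubling probabilities until someone has responded, at expected cost $O(1)$. By symmetry, a uniformly chosen responder is uniform in $P$. This proves part 2.

For part 3, let members respond independently with probability $q=2^{-\lceil\log n\rceil},\dots,\frac12,1$. Stop at the first level with at least $\tau=\Theta(\log(n/\eta))$ responses, or at $q=1$. Return the number of responses at that level divided by $q$. By Chernoff bounds, with probability at least $1-\eta$, no level with $q|P|<\tau/2$ has $\tau$ responses and every other level has $(1\pm\rho)q|P|$ responses. Then the result is correct and the cost is $O(\tau)$. Otherwise the cost is $O(\tau\log n+n)$. ∎

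## 3 Filter-Based Algorithm for Tolerance $2\delta$

The algorithm maintains a *base set* $B$, which is its guess of the offline output. The size of $B$ may differ from $k$. By mirroring, we arrange that $m=|B|-k\ge0$. The output is $B$ without $m$ *holes*, chosen from a set $X\subseteq B$ of *candidates*.

As in a marking algorithm, nodes that observe large values should cease to be candidates. The difficulty is that the offline algorithm can briefly raise its threshold at cost two, and many nodes outside its output can then observe large values without any online filter being violated. We therefore discard candidates only after checking that at least $m$ others have stayed low. If this check fails, or if a node outside $B$ observes a large value, we make a random correction to $B$.

### 3.1 Description of the Algorithm

The algorithm works in *phases*, which consist of *rounds*. Each round begins in the time step in which its predecessor ends, so one time step may contain several rounds. The sets $B$ and $X$ change only between rounds.

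**Definition 3.1.** Let $\mathrm{lo}_z$ and $\mathrm{hi}_z$ be the smallest and largest value of node $z$ in the current round. Let $\ell=\min_{z\in B}\mathrm{lo}_z$, and let $i\in B$ be the node of smallest identifier attaining it. Define
$$H=\{z:\mathrm{hi}_z>\ell+\delta\},\qquad T=\{z:\mathrm{hi}_z>\ell+2\delta\},\qquad W=X\setminus H.$$

The set $T$ only grows during a round. We use two subroutines.

**Watch$(Q)$** waits until a given set $Q$ meets $T$. It keeps an interval of $V$, initially all of $V$, and broadcasts its median $g$. A *violator* is a node of $B$ with $\mathrm{lo}_z<g$ or a node of $Q$ with $\mathrm{hi}_z>g+2\delta$. Violators run Sample, and the coordinator handles the selected one. For the first kind it discards all values $\ge g$, and for the second all values $\le g$. It continues with the new median and returns when no value is left.

If $Q\cap T=\emptyset$, the value $\ell$ has never had a violator. Otherwise every value has one. Hence Watch returns exactly when $Q\cap T\neq\emptyset$, at expected cost $O(\log U)$.

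**Refill** makes the first $m$ nodes of $X\setminus T$ the holes, where "first" refers to a random order $\pi$. It *fails* if $|X\setminus T|<m$, and then takes all of these nodes. Holes are always updated by letting ineligible holes report and fetching replacements with Maximum. This costs $O(\log n)$ expected messages per change, plus $O(\log n)$.

We put $\rho=1/100$. The failure probability $\eta=\Theta(1/(n\log n))$ of Estimate is fixed in Lemma 3.4.

> **Algorithm 1.**
>
> *Initialization.* Draw a uniformly random order $\pi$ of the nodes and tell each node its position. Set $B\gets\{1,\dots,k\}$.
>
> *Phase.*
> 1. If $|B|<k$, mirror the instance and complement $B$. Set $m_0\gets|B|-k$ and $X\gets B$.
> 2. Run rounds until $\lfloor\rho m_0\rfloor+1$ corrections have been made. Then start a new phase.
>
> *Round*, with $m=|B|-k$.
>
> 3. Reset all $\mathrm{lo}_z,\mathrm{hi}_z$ to the current values. Make the first $m$ nodes of $X$ the holes.
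> 4. If $m\ge1$, choose new *sentinels*: one node by Sample$(X)$, and in addition each node of $X$ independently with probability $p=\min\{1,m/\hat x\}$, where $\hat x=$ Estimate$(X)$. If $m=0$, there are no sentinels.
> 5. Run Watch on the holes, the sentinels and the nodes outside $B$. Then compute $\ell$ and $i$, and broadcast $\ell$.
> 6. If $T\subseteq B$ and $T$ contains no sentinel, call Refill. If it succeeds, go to line 5.
> 7. If $T\not\subseteq B$, call Exchange.
> 8. Else, if Estimate$(W)\ge(1+\rho)m$ and a subsequent Refill succeeds, *prune*: $X\gets X\setminus T$.
> 9. Else call Shrink.
>
> *Exchange.* Let $j$ be the node of smallest identifier in $T\setminus B$. Give one ticket to each node of $B\triangle H$, add $m$ blank tickets, and draw a ticket uniformly.
> - For $z\in B\setminus H$: add $j$, and with probability $1/2$ remove $z$.
> - For $z\in H\setminus B$: remove $i$, and with probability $1/2$ add $z$.
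> - For a blank ticket: remove $i$.
>
> *Shrink.* If $W=\emptyset$, remove $i$. Otherwise remove either $i$ or a uniformly random node of $W$, each with probability $1/2$.

Calls of Exchange and Shrink are the *corrections*. Their additions and removals apply to both $B$ and $X$. Tickets are drawn by Sample, with the coordinator simulating the blank ones. The tests on $T$ also use Sample.

A correction changes $|B|$ by at most one and does not decrease $|X|-m$. Thus every round starts with
$$|X|\ge m\quad\text{and}\quad |m-m_0|\le\rho m_0. \tag{1}$$
A time step ends only when Watch has no violator. The output is then $2\delta$-valid with threshold $g$.

### 3.2 Analysis

Fix an optimal offline solution, and write $S$ and $\theta$ for its current set and threshold. Within a phase, let $b$ count the corrections so far, and let $s$ count the entries of nodes into $S$ so far. We first show that pruning leaves enough good candidates, however $\theta$ moves.

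**Lemma 3.2.** If all estimates of the current phase have been correct so far, then $|X\setminus S|\ge m_0-b-s$ at the start of a round.

*Proof.* At the start of the phase, $|B\setminus S|\ge m_0$. Each correction and each entry into $S$ takes at most one node from $X\setminus S$. It remains to consider a round that ends by pruning. Take $\ell,H,T,W$ at its end.

Suppose $\theta_t>\ell+\delta$ at some time $t$ of the round. Then $S_t\subseteq H$, so $W\cap S_t=\emptyset$. The set $W$ survives the pruning, and the correct estimate gives $|W|\ge m\ge m_0-b$. Each node of $W$ that is in $S$ at the end has entered after time $t$. The claim follows.

Otherwise, every node of $T$ exceeds $\theta_t+\delta$ at some time $t$ of the round, and hence belongs to $S_t$. So every node that is in $X\setminus S$ at the start of the round, but not after the pruning, has entered $S$ in between. ∎

We use the potential
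$$\Phi=|B\triangle S|+\tfrac18\big||B|-k\big|,$$
which is invariant under mirroring. Call a correction *regular* if $S$ and $\theta$ are constant during its round, all estimates of its phase so far are correct, and $s\le\rho m_0$. Regularity is determined before the correction makes its random choices.

**Lemma 3.3.** Conditioned on everything preceding it, a regular correction decreases $\Phi$ by at least $1/16$ in expectation.

*Proof.* Nodes in $S$ have $\mathrm{lo}_z\ge\theta$, and all other nodes have $\mathrm{hi}_z\le\theta+\delta$. Hence one of three cases applies:

- (a) $\theta\le\ell$. Then $T\subseteq H\subseteq S$.
- (b) $\ell<\theta\le\ell+\delta$. Then $i\notin S$ and $T\subseteq S$.
- (c) $\theta>\ell+\delta$. Then $i\notin S$ and $S\subseteq H$.

Case (b) is where the tolerance $2\delta$ is needed. Call the expected decrease of $|B\triangle S|$ the *gain*.

*Exchange.* Let $\alpha=|H\setminus B|$, $\beta=|B\setminus H|$ and $N=\alpha+\beta+m$. Note that $N\geq\alpha\ge1$ and $|B\setminus S|=m+|S\setminus B|$.

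In case (b), adding $j$ and removing $i$ are both improvements, so the gain is at least $1/2$.

In case (a), adding $j$ or any node of $H\setminus B$ is an improvement. Since $B\setminus S\subseteq B\setminus H$, exactly $|B\setminus S|$ of the $\beta$ possible removals of $z$ are improvements. Therefore
$$N\cdot\text{gain}\ \ge\ \beta+\frac{2|B\setminus S|-\beta}{2}-\frac\alpha2-m\ =\ \frac{\beta-\alpha}2+|S\setminus B|\ \ge\ \frac{\alpha+\beta}2\ \ge\ \frac N4,$$
where we used $|S\setminus B|\ge\alpha$ and $\beta\ge m$.

In case (c), removing $i$ or any node of $B\setminus H$ is an improvement. Exactly $|S\setminus B|$ of the $\alpha$ possible additions of $z$ are improvements. Since $|B\setminus S|\ge\max\{\beta,m\}$,
$$N\cdot\text{gain}\ \ge\ -\frac\beta2+\alpha+\frac{2|S\setminus B|-\alpha}{2}+m\ =\ \frac{\alpha-\beta}2+|B\setminus S|\ \ge\ \frac{\alpha+\max\{\beta,m\}}2\ \ge\ \frac N4.$$

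The second term of $\Phi$ grows by at most $1/8$. So in all three cases, $\Phi$ falls by at least $1/8$ in expectation.

*Shrink.* Here $m\ge1$, so the second term of $\Phi$ falls by $1/8$. In cases (b) and (c), $i\notin S$, so the gain is nonnegative.

In case (a), $X\setminus S\subseteq W$, and Lemma 3.2 gives $|W\setminus S|\ge(1-2\rho)m_0>0$. The test in line 8 failed, so either the estimate was below $(1+\rho)m$ or $|W|\le|X\setminus T|<m$. In both cases, (1) gives $|W|\le(1+\rho)^2m_0/(1-\rho)$. A random node of $W$ therefore lies outside $S$ with probability at least
$$\frac{(1-2\rho)(1-\rho)}{(1+\rho)^2}>\frac{15}{16}.$$
The gain is at least $\frac12(-1)+\frac12\cdot\frac78=-\frac1{16}$, which proves the claim. ∎

Let $R$ be the number of rounds, $A$ the number of corrections, and $f$ the number of incorrect estimates. Let $\Lambda$ be the sum of $m\ln(x/x')$ over all prunings, where $x$ and $x'$ are the sizes of $X$ before and after.

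**Lemma 3.4.** For a suitable $\eta=\Theta(1/(n\log n))$,
$$\mathbb E[A+nf]=O(\mathrm{OPT}+k)\qquad\text{and}\qquad\mathbb E[R+\Lambda]=O(\log n)\cdot(\mathrm{OPT}+k).$$

*Proof.* We first stop the algorithm after a fixed number of rounds, so that all expectations are finite. Our bounds do not depend on this number, and monotone convergence then gives the lemma. In particular, every time step is completed with probability one.

*Corrections.* At most $\mathrm{OPT}$ rounds contain a change of $S$ or $\theta$. Phases with an incorrect estimate contain at most $nf$ corrections. A phase that reaches $s>\rho m_0$ has at most $\lfloor\rho m_0\rfloor+1\le s$ corrections. Thus at most $2\,\mathrm{OPT}+nf$ corrections are irregular, and each raises $\Phi$ by at most 3. Offline moves raise $\Phi$ by at most $\mathrm{OPT}$ in total. Since $\Phi$ is nonnegative and initially at most $2k$, Lemma 3.3 yields
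$$\mathbb E[A]=O(\mathrm{OPT}+k+n\,\mathbb E[f]).\tag2$$

*Prunings.* A completed phase has more than $\rho m_0$ corrections. The last phase has $m_0\le A$, because initially $|B|=k$. Hence the values $m_0$ sum to at most $101A$.

In a phase with $m_0\ge1$, the quantity $\ln|X|$ starts at no more than $\ln n$ and is nonnegative in every round. At most $\rho m_0$ corrections precede the last round of the phase, and by (1) each raises $\ln|X|$ by at most $2/m_0$. So the terms $\ln(x/x')$ of a phase sum to at most $1+\ln n$. As $m\le2m_0$,
$$\Lambda\le202(1+\ln n)A.\tag3$$

*Rounds.* Consider the start of a round with $m\ge1$ and $x=|X|$. List the nodes of $X$ in the order in which they would enter $T$ if the round never ended. Put those that never enter last, and break ties by identifiers. This list is determined before the sentinels are drawn, and $X\cap T$ is always a prefix of it.

Call the round *short* if one of the first $\lfloor x/(8m)\rfloor$ nodes is a sentinel. If $\hat x$ is correct, then $m/(2x)\le p\le2m/x$, and the round is short with probability at most
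$$\frac{x}{8m}\Big(p+\frac1x\Big)\le\frac38.$$
A round can end by pruning only if $T$ contains a sentinel. If such a round is not short, then $x-x'>x/(8m)$, and it contributes at least $1/8$ to $\Lambda$. Counting the unfinished last round separately, we obtain
$$\mathbb E[R]\le1+\mathbb E[A]+8\,\mathbb E[\Lambda]+\tfrac38\mathbb E[R]+\mathbb E[f].$$
By (2) and (3), there is an absolute constant $C\ge1$, independent of $\eta$, such that
$$\mathbb E[R]\le C\log n\cdot(\mathrm{OPT}+k+n\,\mathbb E[f]).$$
Each round uses at most two estimates, so $\mathbb E[f]\le2\eta\,\mathbb E[R]$. Choosing $\eta=1/(4Cn\log n)$ gives $\mathbb E[R]\le2C\log n\cdot(\mathrm{OPT}+k)$ and $n\,\mathbb E[f]\le\mathrm{OPT}+k$. The remaining bounds follow from (2) and (3). ∎

**Theorem 3.5 (Upper Bound).** For every $\delta\ge0$ and $1\le k<n$, Algorithm 1 maintains a $2\delta$-valid output. Against an oblivious adversary, its expected number of messages is at most
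$$O(\log n\cdot\log(nU))\cdot(\mathrm{OPT}+k)+n.$$

*Proof.* We first count *hole changes*, that is, events in which a node becomes or ceases to be a hole.

A round ends as soon as $T\not\subseteq B$, or $T$ contains a sentinel, or $|X\setminus T|<m$. Neither these conditions nor the decisions in lines 7–9 depend on $\pi$. Hence the rounds, the sentinels and the sets $B$ and $X$ are independent of $\pi$.

For accounting, we restore the initial holes of each round at its end, before $X$ or $B$ is updated. This can only increase the count, and it at most doubles the changes being undone.

- *Changes in line 6.* Delete the nodes of $X$ one at a time, following the list from the previous proof. The $(r+1)$-st node is a hole at its deletion with probability at most $m/(x-r)$, and then causes at most two changes. Line 6 reaches this deletion only if none of the first $r+1$ nodes is a sentinel. This event is independent of $\pi$ and has probability at most $(1-p)^{r+1}(x-r)/x$. If $\hat x$ is correct, the expected number of changes is therefore at most $\frac{2m}x\sum_{r\ge0}(1-p)^{r+1}\le\frac{2m}{xp}\le4$. Otherwise there are at most $2n$.
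- *Changes in line 8.* A pruning replaces $m(x-x')/x\le m\ln(x/x')$ holes in expectation. A failed Refill in this line requires an incorrect estimate, because $W\subseteq X\setminus T$. It causes $O(n)$ changes.
- *Corrections and new phases.* A correction within a phase causes $O(1)$ changes. Installing and removing the holes of a phase causes $O(m_0)$. Together these amount to $O(A)$.

The expected number of hole changes is thus $O(\mathbb E[R+\Lambda+A+nf])$. By Lemma 3.4, this is $O(\log n)\cdot(\mathrm{OPT}+k)$.

Each return of Watch ends a round or changes a hole, and the output changes only through hole changes and corrections. So each round and each hole change accounts for a constant number of messages and protocol calls. Each call has conditional expected cost $O(\log n+\log U)$. Distributing $\pi$ costs $n$ messages. ∎

**Corollary 3.6.** Let the values lie in $\{1,\dots,\Delta\}$ with $\Delta\ge2$, and let $0<\varepsilon<1$. In the model of Sect. 2, there is an algorithm with relative error $\varepsilon$ that is $O(\log n\cdot(\log n+\log\log\Delta+\log(1/\varepsilon)))$-competitive against offline solutions with relative error $\varepsilon/2$.

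*Proof.* After taking logarithms, the tolerances are $\gamma=-\ln(1-\varepsilon)$ and $\delta=-\ln(1-\varepsilon/2)$. They satisfy $\gamma-2\delta\ge\ln(1+\varepsilon^2/4)\ge\varepsilon^2/5$.

Round the logarithms down to multiples of $\mu=\varepsilon^2/15$, which leaves $O(\varepsilon^{-2}\log\Delta)$ possible values. An offline solution remains valid with thresholds $\theta_t-\mu$ and tolerance $\delta+\mu$. Apply Theorem 3.5 to the rounded instance. For the unrounded values, its output has tolerance $2\delta+3\mu\le\gamma$. ∎

## 4 Monitoring with Tolerance Below $2\delta$

We first show that no additional tolerance is needed if a factor of $\min\{k,n-k\}$ is acceptable.

**Theorem 4.1.** For every $\delta\geq0$, there is an algorithm of tolerance $\delta$ that is $O(\min\{k,n-k\}\log n\log U)$-competitive against an oblivious adversary. This holds even if the offline solution pays only one for each time step in which $(S_t,\theta_t)$ changes.

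*Proof.* By mirroring, assume $k\le n-k$. We work in epochs, and $\mathrm{lo}_z,\mathrm{hi}_z$ now refer to the current epoch. For $g\in V$, let $F=\{z:\mathrm{hi}_z>g+\delta\}$ and $L=\{z:\mathrm{lo}_z\ge g\}$. Call $g$ *feasible* if $F\subseteq L$ and $|F|\le k\le|L|$. An infeasible value stays infeasible.

When no value is feasible, a new epoch starts in the same time step, and the current $k$-th largest value is feasible for it. The offline solution changes in every completed epoch, since otherwise $\min_{z\in S}\mathrm{lo}_z$ would be feasible.

In each epoch we draw a random order of $V$ and always use its first feasible value. The $r$-th longest surviving value is used only if it precedes the $r-1$ longer surviving ones, with ties broken arbitrarily. So we use at most $\sum_{r\le U}1/r=O(\log U)$ values in expectation. The feasible values can be computed from the $k+1$ nodes with largest $\mathrm{hi}_z$ and the $k$ nodes with largest $\mathrm{lo}_z$, at expected cost $O(k\log n)$.

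While $g$ is in use, we output $F$ together with a uniformly random subset of $L\setminus F$ of size $k-|F|$. Nodes that enter $F$, and then output nodes that leave $L$, report one at a time through Sample. A node entering $F$ from outside the output displaces a random member of the subset. Members that leave $L$ are replaced by fresh samples. This keeps the subset uniform, and the update becomes impossible exactly when $g$ becomes infeasible.

At most $k+1$ entries into $F$ are handled. When departures from $L$ shrink $L\setminus F$ from size $y$ to $y'$, at most $k(y-y')/y$ output nodes are affected in expectation. These terms sum to $O(k\log n)$. Hence each value used costs $O(k\log n)$ expected messages. ∎

For the lower bound, let $0\le\gamma<2\delta$ and $\{0,\delta,2\delta\}\subseteq V$. For disjoint sets $P$ and $Q$, the *request* $(P,Q)$ is a time step in which the nodes of $P$ observe $2\delta$, those of $Q$ observe $0$, and all others observe $\delta$. Every $\gamma$-valid output $O$ satisfies
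$$O\cap Q\ne\emptyset\ \Longrightarrow\ P\subseteq O.\tag4$$
Conversely, every set of size $k$ that satisfies (4) is $\delta$-valid, with threshold $0$ if $P\subseteq O$ and threshold $\delta$ otherwise. Writing bars for complements, the request $(I,\bar I)$ forces $I\subseteq O$ if $|I|<k$, and $(\bar J,J)$ forces $J\cap O=\emptyset$ if $|J|<n-k$.

We use these implications to make the output encode a codeword. By Gallager [12], there is a constant $a>0$ such that the following exists for all sufficiently large $K$ divisible by 6: a binary linear code of length $2K$ and minimum distance at least $aK$, defined by $K$ parity checks, with six bits in each check and each bit in three checks. Its dimension is at least $K$. Hence there are positions $p_1,\dots,p_K$ at which a uniformly random codeword has independent uniform bits.

Form a graph whose $32K$ vertices are the pairs of a check and a satisfying assignment of its bits. Join two vertices if their checks differ and their assignments agree on common bits. The $K$-cliques of this graph correspond exactly to the codewords.

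Assign disjoint groups of nodes to the vertices and edges. A vertex $u$ gets a group $G_u$ of $K^4$ nodes, split into halves $G_u'$ and $G_u''$. An edge $e$ gets a group $G_e$ of $K^2$ nodes. For large $K$, this uses at most $33K^5$ nodes. We take the largest admissible $K$ with $33K^5\le\min\{k,n-k\}$. The groups of a $K$-clique contain
$$k_0=K^5+\binom K2K^2$$
nodes. Split the unused nodes into a set $I$ of size $k-k_0$ and a remainder $J$.

For a position $p$ and a bit $c$, let $J_{p,c}$ consist of $J$ and the groups of all vertices that assign $1-c$ to position $p$. A *$(p,c)$-sweep* consists of the requests
$$(G_u',G_u''),\qquad(G_u'',G_u'),\qquad\Big(G_u,\ \bigcup_{e\ni u}G_e\Big)$$
for all vertices $u$, followed by $(I,\bar I)$ and $(\overline{J_{p,c}},J_{p,c})$.

For a codeword $w$ with $w_p=c$, let $S_w$ consist of $I$ and the groups of the clique of $w$. This set has size $k$ and satisfies (4) for all $96K+2$ requests. It is disjoint from $J_{p,c}$, and some edge group lies outside both sets. So $|J_{p,c}|<n-k$, and the last request does force $J_{p,c}$ out.

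Call a node *stable* in a sweep if it belongs to all or to none of the online outputs of that sweep. Call the sweep *calm* if fewer than $K^2$ nodes are unstable.

**Lemma 4.2.** For every calm $(p,c)$-sweep there is a codeword $y$ with $y_p=c$ such that the stable nodes of $G_u$ are in the output if $u$ belongs to the clique of $y$, and outside it otherwise.

*Proof.* Each half of each vertex group contains a stable node. By the first two requests for $u$, the stable nodes of $G_u$ are all inside or all outside the output. Let $Y$ be the set of vertices for which they are inside, and let $e(Y)$ be the number of edges within $Y$.

By the third request, a stable node of $G_e$ can be in the output only if both endpoints of $e$ are in $Y$. Stable nodes of $I$ are inside, and stable nodes of $J_{p,c}$ are outside. Counting the $k=|I|+k_0$ nodes of any output of the sweep gives
$$|Y|K^4-K^2\ <\ K^5+\binom K2K^2\ <\ |Y|K^4+e(Y)K^2+K^2.$$
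The left inequality implies $|Y|\le K$. The right one then implies $e(Y)\ge\binom K2$. Thus $Y$ is a $K$-clique. None of its groups lies in $J_{p,c}$, so its codeword has bit $c$ at position $p$. ∎

**Theorem 4.3 (Lower Bound).** Let $0\le\gamma<2\delta$ and $\{0,\delta,2\delta\}\subseteq V$, and let $\min\{k,n-k\}$ be sufficiently large. Every randomized online algorithm of tolerance $\gamma$ has competitive ratio $\Omega(\min\{k,n-k\}^{1/5})$ against an oblivious adversary. This holds even if it sees all values and pays only for nodes entering or leaving its output.

*Proof.* A *block* is generated from a uniformly random codeword $w$. It has $K$ stages, and stage $r$ consists of $K^3$ copies of the $(p_r,w_{p_r})$-sweep. The offline solution uses $S_w$ throughout the block and pays at most $2k_0+K^4(96K+2)=O(K^5)$.

Fix the coins of the online algorithm and the earlier blocks, and consider stages $r$ and $r+1$. A stage without a calm sweep costs at least $K^3\cdot K^2=K^5$. So suppose that stage $r$ has a calm sweep, and let $y$ be the codeword of the first one.

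The bit $w_{p_{r+1}}$ is independent of everything seen up to the end of stage $r$. With probability $1/2$, it differs from $y_{p_{r+1}}$. In that event, stage $r+1$ either costs at least $K^5$ or has a calm sweep with a codeword $y'\ne y$. The words $y$ and $y'$ differ in at least $aK$ bits, and hence in at least $aK/2$ checks. By Lemma 4.2, at least $\frac{aK}2(K^4-2K^2)$ nodes then leave the output between the two sweeps.

Each of the $K/2$ disjoint pairs of stages therefore costs $\Omega(K^5)$ in expectation, and a block costs $\Omega(K^6)$. Repeating independent blocks makes any additive term negligible. Averaging over the coins gives the ratio $\Omega(K)$. ∎

Theorems 3.5, 4.1 and 4.3 together give the threshold.

**Theorem 4.4.** In the model of Sect. 2, let $0<\delta\le\gamma$, $\{0,\delta,2\delta\}\subseteq V$, $U\le n^{O(1)}$ and $\min\{k,n-k\}\ge n^{\Omega(1)}$. The optimal randomized competitive ratio is $O(\log^2n)$ if $\gamma\ge2\delta$, and $n^{\Theta(1)}$ if $\gamma<2\delta$.

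## 5 Summary

Against an oblivious adversary, and with changes of the output charged per node, twice the offline tolerance is necessary and sufficient for a polylogarithmic competitive ratio over all $k$ and $V$. Below that tolerance, three values suffice to express implications between nodes, and the fixed output size turns these into a code. From that tolerance on, a conflict between two nodes either shows that both are misplaced or exposes a set nested with the offline output.

The location of the threshold is exact, but the ratios on its two sides are not. In the setting of Theorem 4.4 with $\gamma<2\delta$, the exponent of $\min\{k,n-k\}$ lies between $1/5$ and $1$. For $\gamma\ge2\delta$ and polynomially many values spanning more than $\gamma$, the ratio lies between $\Omega(\log n)$ and $O(\log^2n)$. We have also not bounded the length of the protocol between two time steps.
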